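\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\title{The price of capacities in the mixed and windy\\ Capacitated Arc Routing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
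We prove that the reduction of Traub and Vygen from the asymmetric Traveling
Salesperson Problem (ATSP) to vertebrate pairs extends to the mixed and windy
Capacitated Arc Routing Problem with arbitrarily small loss: any polynomial-time
$(\kappa,\eta)$-algorithm for vertebrate pairs with $2\kappa+\eta\ge5$ yields a
$(3\kappa+\eta+2+\eps)$-approximation, for unsplittable demands and any number of
vehicles. Together with known algorithms, this gives the factor $12.99$, and $12.63$
for unit demands, whereas the best known factor for ATSP is about $12.26$.
We also bound the error additively. If vehicles may be overloaded by a factor
$1+\eps$, then one can efficiently get within $O(\eps^{-6})\tau$ of the optimum,
where $\tau$ is the optimum without capacities. Without overloading, even an error of
a small fixed fraction of the optimum plus any constant multiple of $\tau$ is NP-hard
to achieve, already in directed graphs whose positive-demand arcs are connected.
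\end{abstract}

\section{Introduction}

The Capacitated Arc Routing Problem of Golden and Wong~\cite{GW} asks for cheap routes
along which identical vehicles, based at one depot, serve the streets of a road network.
Real networks have one-way streets, and the cost of a two-way street may depend on the
direction of travel. They are modeled by \emph{mixed} graphs, which have undirected
edges and directed arcs, with \emph{windy} costs, where $c(u,v)$ and $c(v,u)$ may differ.

\begin{problem}[Mixed and windy Capacitated Arc Routing Problem (MWCARP)]\leavevmode

\noindent\emph{Instance:} A mixed graph $G=(V,E,A)$ with nonnegative windy costs $c$,
a depot $v_0\in V$, nonnegative integer demands $d$ on $E\cup A$, and an integer capacity $Q$.

\noindent\emph{Task:} Find closed walks through $v_0$ of minimum total cost, and assign
each edge or arc of positive demand to one walk that traverses it, so that the demand
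assigned to each walk (its \emph{load}) is at most $Q$.
\end{problem}

We call the edges and arcs of positive demand \emph{demand arcs}. We only consider
feasible instances and write $\OPT$ for their optimum. A \emph{giant tour} is a closed
walk through $v_0$ that traverses all demand arcs. Finding a cheapest one is the mixed
and windy Rural Postman Problem (MWRPP). Its optimum $\tau$ is at most $\OPT$.

\subsection{Two obstacles: asymmetric TSP and the trips to the depot}

MWCARP contains the metric asymmetric Traveling Salesperson Problem (ATSP).
Van Bevern, Komusiewicz, and Sorge~\cite{BKS} proved a converse: an
$\alpha(n)$-approximation for $n$-vertex ATSP gives an $(8\alpha(C+1)+27)$-approximation
for MWCARP, where the demand arcs form $C$ weakly connected components. Today,
constant factors $\alpha$ are known~\cite{STV,TV,book,Vygen,HY}. It thus remains to
understand how much harder than ATSP the capacitated problem is.

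The standard approach, ``route first, cluster second'', computes a giant tour and
interrupts it by trips to the depot. Let $\rho(e)$ be the minimum cost of a closed walk
through $v_0$ that traverses $e$. The \emph{radial bound} is
\[
\rad:=\frac1Q\sum_{e:\,d(e)>0} d(e)\rho(e)\le\OPT .
\]
The classical splitting arguments~\cite{HR,AG} add $2\,\rad$ to the cost of the tour, or
$\rad$ for unit demands. They also work in our setting (Lemma~\ref{lem:split}) and lead
to the factors $\alpha+2+\eps$ and $\alpha+1+\eps$. In this analysis, the two obstacles
are paid for separately.

\subsection{Our contributions}

The constant-factor approximations for ATSP reduce it to so-called vertebrate pairs.
Traub and Vygen~\cite{TV} showed that a $(\kappa,\eta)$-algorithm for vertebrate pairs
(Definition~\ref{def:vert}) gives a $(3\kappa+\eta+2)$-approximation for ATSP. Our main
result is that the same hypothesis gives the same factor, up to $\eps$, for MWCARP.

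\begin{theorem}\label{thm:main}
Suppose that there is a polynomial-time $(\kappa,\eta)$-algorithm for vertebrate pairs,
for rational constants $\kappa,\eta\ge0$ with $2\kappa+\eta\ge5$. Let
\[
\beta:=3\kappa+\eta+2,\qquad g:=\beta-\kappa,\qquad \gamma:=g-2-2\ln(g/2)>2 .
\]
Then, for every fixed $\eps>0$, one can compute in polynomial time
\begin{enumerate}[(i)]
\item a giant tour of cost at most $(\beta+\eps)\OPT-\gamma\cdot\rad$,
\item a $(\beta+\eps)$-approximation for MWCARP, and,
\item if ATSP has a polynomial-time $\alpha$-approximation for a constant $\alpha\le\beta$,
an approximation for MWCARP with factor $\alpha+2(\beta-\alpha)/\gamma+\eps$, which
improves to $\alpha+(\beta-\alpha)/\gamma+\eps$ for unit demands.
\end{enumerate}
\end{theorem}

The tour in (i) depends on which arcs have positive demand, but neither on the values
of the demands nor on $Q$. The idea behind it is that an instance that forces many long
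trips to the depot also admits a cheap \emph{backbone} meeting a correspondingly large
part of a dual solution of the ATSP relaxation. The ATSP algorithm pays only $\kappa$
instead of $\beta$ for this part, which saves more than the trips cost.

Vygen's algorithm~\cite{Vygen} gives $\beta\approx14.829$ and $\gamma\approx7.111$.
Hajiaghayi and Yun~\cite{HY} achieve every
$\alpha>6+\sqrt2+\sqrt{15+6\sqrt2}\approx12.260$. Inserting these values into (iii), we get:

\begin{corollary}\label{cor}
MWCARP has a polynomial-time $12.99$-approximation, and a polynomial-time
$12.63$-approximation for unit demands.
\end{corollary}

Plain tour splitting gives about $14.26$ and $13.26$. The corollary also covers
capacitated vehicle routing in asymmetric metrics, where all demand arcs are loops.
We stress that Theorem~\ref{thm:main}(ii) is not a black-box reduction to ATSP. It
matches the ATSP factors that follow from the formula $3\kappa+\eta+2$, but we do not
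match the refined factor of~\cite{HY}: a gap of less than $0.73$ remains.

Our second result concerns instances with heavy demand, where $\tau$ is much smaller than
$\OPT$. The analysis in~\cite{BKS} turns a giant tour $T$ into a solution of cost at most
$3\,\OPT+8c(T)$. We determine when the coefficient of $\OPT$ can be brought down to one.

\begin{theorem}\label{thm:add}\leavevmode
\begin{enumerate}[(i)]
\item For $0<\eps\le1$, one can compute, in time polynomial in the input size and $1/\eps$,
an MWCARP solution with loads at most $(1+\eps)Q$ and cost at most $\OPT+O(\eps^{-6})\tau$.
\item In time polynomial in the input size and $Q$, one can compute an MWCARP solution with
loads at most $Q$ and cost at most $\OPT+O(Q^2)\tau$.
\item There is a $\delta>0$ such that, for every constant $M$, it is NP-hard to compute a
solution with loads at most $Q$ and cost at most $(1+\delta)\OPT+M\tau$, even in directed
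graphs with $C=1$.
\end{enumerate}
\end{theorem}

Bin Packing is the special case of MWCARP in which $\tau$ is the cost of one bin. Part~(iii)
shows that its asymptotic approximation scheme~\cite{FL} does not extend to directed road
networks, unless P${}={}$NP.

We prove Theorem~\ref{thm:main}(i) in Section~\ref{sec:rpp} and all other statements in
Section~\ref{sec:carp}.

\subsection{Related work}

Tour splitting was analyzed by Haimovich and Rinnooy Kan~\cite{HR}, by Altinkemer and
Gavish~\cite{AG}, and, for undirected arc routing, by Jansen~\cite{Jansen}. For symmetric
distances, the bounds were improved by Blauth, Traub, and Vygen~\cite{BTV} and by Friggstad
et al.~\cite{FMRS}. The former already exploit that better tours can be found when the radial
bound is close to the optimum. Zhao and Xiao~\cite{ZX} recently used matroid parity to
compute a tour of cost at most $2\,\OPT-\rad$ for symmetric distances.
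Theorem~\ref{thm:main}(i) is an asymmetric counterpart of their inequality. Its proof is
different, since their construction doubles the edges of a forest.

The framework for ATSP is due to Svensson, Tarnawski, and V\'egh~\cite{STV} and to Traub and
Vygen~\cite{TV}. Closest to our work are its extensions to paths. Traub and
Vygen~\cite{book} and Hajiaghayi and Yun~\cite{HY} obtain common factors for ATSP and its
path version. The idea of using a guarantee for completing a partial solution, rather than
one for whole tours, is already present in~\cite{book}. Christalla and Traub~\cite{CT} treat
several paths and regret-bounded routing. Li~\cite{Li} gives a black-box reduction to ATSP
for any fixed number of uncapacitated paths.

Subdividing required edges in order to reduce Rural Postman to TSP is known for undirected
graphs; see Li et al.~\cite{LLLXY}, who trace it to work of Lampis. Our proof of
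Theorem~\ref{thm:add}(i--ii) combines the load-indexed networks behind
$q$-routes~\cite{CMT} with the rounding method of B\'ar\'any and Grinberg~\cite{BG}.
The proof of (iii) starts from the reduction to 4-Partition of Garey and Johnson~\cite{GJ}.

\section{Preliminaries}\label{sec:prelim}

For a vertex set $S$ of a directed graph, $\delta^-(S)$ and $\delta^+(S)$ are the sets of
arcs entering and leaving $S$. A multiset of arcs is \emph{balanced} if every vertex has equal
indegree and outdegree. A \emph{tour} of a vertex set is a closed walk that visits all of it.
A family of sets is \emph{laminar} if any two of its members are disjoint or nested.

\begin{definition}[Strongly laminar instance~\cite{TV}]
A \emph{strongly laminar instance} $(H,\cL,x,w)$ consists of a directed graph $H$ on a vertex
set $V$, a laminar family $\cL$ of nonempty proper subsets of $V$ with weights $w\ge0$, and a
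circulation $x$ that is positive on all arcs of $H$, such that
\begin{enumerate}[(i)]
\item $x(\delta^-(S))\ge1$ for all $\emptyset\ne S\subsetneq V$, with equality for $S\in\cL$, and
\item $H[S]$ is strongly connected for all $S\in\cL$.
\end{enumerate}
The \emph{cost} of an arc is the total weight of the sets of $\cL$ that it enters.
\end{definition}

In the notation of~\cite{TV}, we have $w=2y$. The costs used there agree with ours on all
balanced multisets.

\begin{definition}[Vertebrate pair]\label{def:vert}
A \emph{vertebrate pair} is a strongly laminar instance together with a nonempty vertex set
$B$, the \emph{backbone}, that meets every set of $\cL$ with at least two vertices.
A \emph{$(\kappa,\eta)$-algorithm} computes, for every vertebrate pair, a balanced multiset of
arcs of $H$ that connects each vertex to some vertex of $B$ and has cost at most
\[
\kappa\cdot w(\cL)+\eta\sum_{v\notin B:\ \{v\}\in\cL}w(\{v\}).
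\]
\end{definition}

For every fixed $\eps>0$, Traub and Vygen~\cite{TV} give a polynomial-time
$(2,14+\eps)$-algorithm. Vygen~\cite{Vygen} improves this to $(2,4+2\sqrt2+\eps)$, which yields
his factor $12+2\sqrt2+\eps$ for ATSP.

\begin{remark}
In~\cite{TV}, the backbone is introduced as a connected Eulerian subgraph of $H$, but the
algorithm for vertebrate pairs and its analysis use only its vertex set. We need this form
because our backbone may be held together by arcs outside of $H$.
\end{remark}

A path is \emph{nice} for $\cL$ if its vertices in each set of $\cL$ are consecutive. Such a
path enters each set at most once, and it stays within every set that contains both its ends.

\begin{lemma}[\cite{TV}]\label{lem:nice}
Consider a strongly connected directed graph and a laminar family whose sets induce strongly
connected subgraphs. Then a nice path from any vertex to any other can be found in polynomial time.
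\end{lemma}

\begin{proof}
Start with any path and process the sets by decreasing size. If the path meets the current set
$S$, replace its part between the first and the last visit of $S$ by a path within $S$. The vertices
in each earlier set remain consecutive, since that set contains $S$ or is disjoint from it.
\end{proof}

\section{Rural Postman}\label{sec:rpp}

This section proves Theorem~\ref{thm:main}(i), whose hypothesis and notation we assume
throughout. Section~\ref{sec:complete} shows how to complete an arbitrary backbone to a tour.
Section~\ref{sec:backbone} constructs a backbone that saves a multiple of the radial bound.
Section~\ref{sec:mixed} transfers the result to mixed and windy graphs.

\subsection{Completing a backbone}\label{sec:complete}

The next lemma is the recursion of Traub and Vygen~\cite{TV}, started from a prescribed backbone.
We include the proof since we need this form of the bound.

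\begin{lemma}\label{lem:complete}
Let $(H,\cL,x,w)$ be a strongly laminar instance, let $B$ be any nonempty vertex set, and let $t$ be
the weight of the sets of $\cL$ that meet $B$. In polynomial time, one can compute a balanced multiset
of arcs that connects each vertex to $B$ and costs at most $\kappa t+\beta(w(\cL)-t)$.
\end{lemma}

\begin{proof}
Fix a nice path $P_{uv}$ for all vertices $u,v$. For $W\in\cL\cup\{V\}$, call the sets $S\in\cL$ with
$S\subsetneq W$ \emph{inner}, and let $\val(W)$ be their weight. For $W\in\cL$, let $D(W)$ be the
maximum, over $u,v\in W$, of the weight of the inner sets met by $P_{uv}$. Put $D(V):=0$. By induction
on $|W|$, we compute the following within $H[W]$.
\begin{enumerate}[(a)]
\item For any nonempty $B\subseteq W$ that meets inner sets of weight $t$: a balanced multiset that
connects each vertex of $W$ to $B$ and costs at most $\kappa(t+D(W))+\beta(\val(W)-t)$.
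\item If $W\in\cL$: a tour of $W$ of cost at most $\beta\val(W)-(\kappa+\eta)D(W)$.
\end{enumerate}
The lemma is (a) for $W=V$. Both claims are trivial for $|W|=1$.

For (a), let $\mathcal M$ consist of the maximal inner sets that miss $B$. Contract each
$S\in\mathcal M$ to a vertex, which forms a singleton set of weight $w(S)+D(S)$. Keep the inner sets
that meet $B$, with their weights. If $W\ne V$, then also contract $V\setminus W$ to a vertex $o$, and
keep the set $W$, now with weight $D(W)$. Discard all other sets. This is a vertebrate pair with
backbone $B$. The $(\kappa,\eta)$-algorithm returns a multiset of cost at most
\[
\kappa(t+D(W))+(\kappa+\eta)\sum_{S\in\mathcal M}(w(S)+D(S)).
\]
Take an Euler tour of each of its components. Replace each passage through a contracted
$S\in\mathcal M$ by the nice path from its entry vertex to its exit vertex. Replace each excursion to
$o$ by the nice path within $W$ between its ends. The terms $D(S)$ and $D(W)$ pay for these paths, so
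the cost does not increase, and each closed walk still meets $B$. Finally, add the tour from (b) for
each $S\in\mathcal M$. Since $\kappa+\eta\le\beta$, each such $S$ contributes at most
$\beta(w(S)+\val(S))$ in total. These terms sum to $\beta(\val(W)-t)$.

For (b), let $u,v$ attain $D(W)$. The closed walk formed by $P_{uv}$ and $P_{vu}$ costs at most $2D(W)$.
Apply (a) to its vertex set, for which $t\ge D(W)$. The resulting tour costs at most
\[
(2+\kappa)D(W)+\beta\val(W)-(\beta-\kappa)D(W)=\beta\val(W)-(\kappa+\eta)D(W).
\]
The recursion handles each set at most once and thus takes polynomial time.
\end{proof}

\subsection{A backbone made of depot trips}\label{sec:backbone}

Let $(V,c)$ be an ATSP instance and $v_0\in V$. Let $\rho(v):=c(v_0,v)+c(v,v_0)$, which is the minimum
cost of a closed walk through $v_0$ and $v$.

\begin{definition}[Cover]
A \emph{cover} is a collection $\cW$ of closed walks through $v_0$ that together visit $V$. We write
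$c(\cW)$ for its total cost. Its \emph{radius} is $R(\cW):=\sum_{Z\in\cW}\max_{v\in Z}\rho(v)$.
\end{definition}

\begin{proposition}\label{prop:tour}
In polynomial time, one can compute a tour $T$ of $V$ such that
$c(T)\le\beta\,c(\cW)-\gamma\,R(\cW)$ for every cover $\cW$.
\end{proposition}

The rest of this subsection proves the proposition.

\paragraph{The dual solution.}
Consider the linear program that minimizes $\sum_a c(a)x(a)$ over all nonnegative circulations $x$ with
$x(\delta^-(S))\ge1$ for $\emptyset\ne S\subseteq V\setminus\{v_0\}$. Its dual maximizes $\sum_S w(S)$
over weights $w\ge0$ and potentials $\pi$ subject to
\begin{equation}\label{eq:dual}
\sum_{S:\ (u,v)\in\delta^-(S)}w(S)\ \le\ \hat c(u,v):=c(u,v)+\pi(u)-\pi(v)\qquad\text{for all }u\ne v .
\end{equation}
Closed walks have the same cost under $c$ and $\hat c$. An arc is \emph{tight} if \eqref{eq:dual} holds
with equality.

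We compute an optimal $x$ and optimal potentials $\pi$. For fixed $\pi$, the dual is the dual of the
minimum-cost arborescence problem for the costs $\hat c\ge0$. It is solved optimally by the following
method~\cite{Fulkerson}: start with $w=0$ and, while the tight arcs have a strong component
$S\not\ni v_0$ that no tight arc enters, raise $w(S)$ until one does. The support $\cL$ of the resulting
$w$ is laminar, and \emph{each set of $\cL$ is strongly connected by tight arcs}.

Let $H$ be the support of $x$. By complementary slackness, all arcs of $H$ are tight and
$x(\delta^-(S))=1$ for $S\in\cL$. The graphs $H[S]$ need not be strongly connected. Making them so may
destroy \eqref{eq:dual} outside of $H$, and we need \eqref{eq:dual} for all arcs when choosing the
backbone. We therefore postpone this step.

For a vertex set $B$, call $S\in\cL$ \emph{touched} if it meets $B$, and let $t(B)$ be the weight of the
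touched sets.

\begin{lemma}\label{lem:finish}
Given $\emptyset\ne B\subseteq V$, one can compute in polynomial time a balanced multiset of arcs that
connects each vertex to $B$ and has $c$-cost at most $\beta\,w(\cL)-g\,t(B)$.
\end{lemma}

\begin{proof}
Let $S\in\cL$, let $S_1,\dots,S_k$ be the strong components of $H[S]$ in topological order, and let
$P_j:=S_1\cup\dots\cup S_j$. All arc sets in this proof refer to $H$. We have
$\delta^-(P_j)\subseteq\delta^-(S)$ and $x(\delta^-(P_j))\ge1=x(\delta^-(S))$. Hence
$\delta^-(P_j)=\delta^-(S)$ for all $j$. In particular, every arc entering $S$ enters $S_1$. For $j\ge2$,
it follows that $\delta^-(S_j)\subseteq\delta^+(P_{j-1})$. The first of these sets has $x$-value at least
one and the second has $x$-value one, so they are equal. Thus $x(\delta^-(S_j))=1$ for all $j$, and every
balanced multiset of arcs of $H$ enters $S_j$ exactly as often as it enters $S$.

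Replace each $S\in\cL$ by one of its components $S_j$, choosing one that meets $B$ if $S$ is touched. Add
up the weights of sets that now coincide. For $S\subseteq S'$, each strong component of $H[S]$ lies within
one strong component of $H[S']$. So the new family is laminar and we have a strongly laminar instance. Its
total weight is $w(\cL)$ and the sets meeting $B$ have weight $t(B)$. Since all arcs of $H$ are tight,
balanced multisets have their $c$-cost in this instance. Now apply Lemma~\ref{lem:complete}.
\end{proof}

\paragraph{The algorithm.}
Each unit of touched weight thus saves $g$. To find trips that touch much new weight, we use the
\emph{residual cost}
\[
c_B(u,v):=\hat c(u,v)-\sum_{S\text{ untouched}:\ (u,v)\in\delta^-(S)}w(S),
\]
which is nonnegative by \eqref{eq:dual}. Let $\rho_B(v)$ be the minimum residual cost of a closed walk through
$v_0$ and $v$, and let
\[
q(B):=\min_{v:\ \rho(v)>0}\rho_B(v)/\rho(v),\qquad\theta:=1-2/g .
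\]
We may assume that $\rho(v)>0$ for some $v$, since otherwise all costs are zero.
Algorithm~\ref{alg} adds trips to the backbone as long as $q(B)<\theta$.

\begin{algorithm}[ht]
\KwIn{An ATSP instance $(V,c)$, a vertex $v_0$, and the dual solution $(\pi,w)$ from above.}
\KwOut{A tour of $V$.}
$B\gets\{v_0\}$ and $F\gets\emptyset$\;
\While{$q(B)<\theta$}{
 $Z\gets$ the closed walk given by Lemma~\ref{lem:trip}\;
 add the arcs of $Z$ to the multiset $F$ and its vertices to $B$\;}
$F'\gets$ the multiset given by Lemma~\ref{lem:finish} for $B$\;
\Return{an Euler tour of $F\uplus F'$}\;
\caption{Algorithm for Proposition~\ref{prop:tour}.}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:trip}
If $q(B)<1$, then one can compute in polynomial time a closed walk $Z$ through $v_0$ that meets untouched
sets of some total weight $\Delta>0$ and satisfies $c(Z)\le2\Delta/(1-q(B))$.
\end{lemma}

\begin{proof}
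Let $v$ attain $q(B)$. Take $c_B$-shortest paths from $v_0$ to $v$ and from $v$ to $v_0$. Modify each of them
as follows, for one maximal untouched set $S$ after the other. If the path meets $S$, then replace its part
between the first and the last visit of $S$ by a nice path of tight arcs within $S$
(Lemma~\ref{lem:nice}). The new arcs are tight and enter only subsets of $S$, which are untouched. Hence they
have residual cost zero, and both paths remain shortest. Each of them now enters every untouched set at most once.

Let $Z$ be their concatenation. Then $c(Z)\le\rho_B(v)+2\Delta$. Moreover, $c(Z)\ge\rho(v)>0$, and so
$\rho_B(v)=q(B)\rho(v)\le q(B)c(Z)$. Both claims follow.
\end{proof}

The next lemma shows that such trips remain available until much weight is touched, unless the cover is much
more expensive than the dual solution.

\begin{lemma}\label{lem:ratio}
Every cover $\cW$ and every vertex set $B$ satisfy $q(B)\,R(\cW)\le c(\cW)-w(\cL)+t(B)$.
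\end{lemma}

\begin{proof}
No set of $\cL$ contains $v_0$, so $\cW$ enters each untouched set at least once. Its residual cost is
therefore at most $c(\cW)-(w(\cL)-t(B))$. On the other hand, each $Z\in\cW$ has residual cost at least
$\rho_B(v)\ge q(B)\rho(v)$ for every vertex $v$ of $Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tour}]
Every iteration of Algorithm~\ref{alg} touches a new set, so the running time is polynomial. The multiset
$F\uplus F'$ is balanced and connects all vertices to $v_0$. Thus the algorithm returns a tour $T$.

Fix a cover $\cW$. Let $R:=R(\cW)>0$ and $\sigma:=c(\cW)-w(\cL)$, which is nonnegative by \eqref{eq:dual}.
Let $B_0,\dots,B_m$ be the successive values of $B$, where $t(B_0)=0$. By Lemma~\ref{lem:finish},
\begin{equation}\label{eq:total}
c(T)\le\beta\,c(\cW)-\bigl(\beta\sigma+g\,t(B_m)-c(F)\bigr).
\end{equation}
It remains to show that the bracket is at least $\gamma R$. Define
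\[
p_i:=\frac{\sigma+t(B_i)}{R}\qquad\text{and}\qquad\psi(p):=g-\frac{2}{1-\min\{p,\theta\}}\quad\text{for }p\ge0.
\]
The function $\psi$ is nonincreasing and takes values in $[0,g]$. Lemma~\ref{lem:ratio} gives
$q(B_i)\le p_i$. In particular, $p_m\ge\theta$.

For $i<m$, we have $q(B_i)\le\min\{p_i,\theta\}$. The walk $Z$ added to $B_i$ touches new sets of weight
$\Delta=R(p_{i+1}-p_i)$. By Lemma~\ref{lem:trip},
\[
g\Delta-c(Z)\ge\psi(p_i)\Delta\ge R\int_{p_i}^{p_{i+1}}\psi(p)\,dp .
\]
Also, $\beta\sigma\ge gRp_0\ge R\int_0^{p_0}\psi(p)\,dp$. Summing these inequalities, the bracket in
\eqref{eq:total} is at least
\[
R\int_0^\theta\psi(p)\,dp=R\bigl(g\theta+2\ln(1-\theta)\bigr)=R\bigl(g-2-2\ln(g/2)\bigr)=\gamma R.\qedhere
\]
\end{proof}

\subsection{Mixed and windy Rural Postman}\label{sec:mixed}

We now replace the demand arcs by vertices. Besides the cost, we have to preserve the radial bound. This takes
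some care, because a walk can reach a point in the interior of an edge without traversing the edge. The following
lemma does not use the hypothesis of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:sub}
Given an MWCARP instance and a fixed integer $N\ge2$, one can construct in polynomial time an ATSP instance
containing $v_0$ such that
\begin{enumerate}[(i)]
\item it has a tour of cost at most $\tau$, and a cover of cost at most $\OPT$ and radius at least $\rad$, and
\item each of its tours $T$ can be turned, in polynomial time, into a giant tour of cost at most
$\frac N{N-1}c(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathrm{in}(v):=\dist_G(v_0,v)$ and $\mathrm{out}(v):=\dist_G(v,v_0)$, so that
$\rho(v)=\mathrm{in}(v)+\mathrm{out}(v)$. We subdivide the demand arcs and divide their costs proportionally.

A demand arc $e$ that can be traversed in only one direction gets one interior point $z_e$. Clearly,
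$\rho(z_e)=\rho(e)$. Now let $e=\{u,v\}$ have finite costs $a:=c(u,v)$ and $b:=c(v,u)$. For the point $z$ at
fraction $\lambda$ of the way from $u$ to $v$, the value $\rho(z)$ is the minimum of
\[
\mathrm{in}(u)+a+\mathrm{out}(v),\quad \mathrm{in}(v)+b+\mathrm{out}(u),\quad
\rho(u)+\lambda(a+b),\quad \rho(v)+(1-\lambda)(a+b).
\]
The smaller of the first two terms is $\rho(e)$, and the last two terms have the same sum as the first two. Since
$|\rho(u)-\rho(v)|\le a+b$, some $\lambda\in[0,1]$ makes the last two equal. The corresponding point $z_e$ has
$\rho(z_e)=\rho(e)$. We subdivide $e$ at $z_e$ and at all multiples of $1/N$.

The ATSP instance consists of $v_0$ and of all end points and subdivision points of demand arcs, with
shortest-path distances.

For (i), restrict an optimal giant tour, or the walks of an optimal solution, to these vertices. A walk that serves
the set $X$ of demand arcs visits $z_e$ for all $e\in X$. It thus contributes at least
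$\max_{e\in X}\rho(e)\ge\sum_{e\in X}d(e)\rho(e)/Q$ to the radius.

For (ii), expand $T$ to a closed walk in the subdivided graph. It traverses each one-directional demand arc. On a
two-directional demand edge $e$, all pieces carry the same net number $f$ of traversals. If $f\ne0$, replace the
traversals of the pieces by $|f|$ traversals of $e$ in the net direction, which costs no more. If $f=0$, then each
piece is used in both directions or not at all. At most one piece is unused, since otherwise some subdivision point
would be separated from $v_0$. So the walk pays at least $\frac{N-1}N(a+b)$ on $e$, and we replace this by one
traversal of $e$ in each direction. The resulting multiset is balanced and connected, and it contains $v_0$ and all
demand arcs. Any Euler tour of it is a giant tour of the claimed cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Lemma~\ref{lem:sub} with $N\ge1+\beta/\eps$. By Proposition~\ref{prop:tour} and Lemma~\ref{lem:sub}(i), we
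find a tour of cost at most $\beta\,\OPT-\gamma\,\rad$. Turning it into a giant tour adds at most
$\beta\,\OPT/(N-1)\le\eps\,\OPT$.
\end{proof}

\begin{remark}\label{rem:rpp}
By Lemma~\ref{lem:sub}, a polynomial-time $\alpha$-approximation for ATSP with constant $\alpha$ gives an
$(\alpha+\eps)$-approximation for MWRPP. Van Bevern et al.~\cite{BKS} asked for the factor $\alpha(C)+3/2$. The lemma
answers this for constant $\alpha$, but its ATSP instance has more than $C$ vertices.
\end{remark}

\section{Capacitated Arc Routing}\label{sec:carp}

We present two ways of turning a giant tour into vehicle routes. Section~\ref{sec:split} splits the tour and completes
the proof of Theorem~\ref{thm:main}. Section~\ref{sec:flow} uses the tour only to repair rounding errors, which yields
Theorem~\ref{thm:add}(i--ii). Section~\ref{sec:hard} proves Theorem~\ref{thm:add}(iii).

We regard a giant tour $T$ as starting and ending in $v_0$, and we identify each demand arc with its first traversal by $T$.

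\subsection{Splitting the giant tour}\label{sec:split}

The following is the argument of \cite{HR,AG}. It needs no symmetry, since each interruption is a full round trip.

\begin{lemma}\label{lem:split}
From a giant tour $T$, one can compute in polynomial time a feasible solution of cost at most $c(T)+2\,\rad$, and of cost
at most $c(T)+\rad$ for unit demands.
\end{lemma}

\begin{proof}
Number the units of demand consecutively along $T$. Choose a residue modulo $Q$ uniformly at random, and mark each demand
arc that has a unit with this residue. Since $d(e)\le Q$, arc $e$ is marked with probability $d(e)/Q$. After each marked arc
$e$, interrupt $T$ by a shortest trip to the depot and back, at cost at most $\rho(e)$. This splits $T$ into closed walks
through $v_0$, each of which serves its unmarked demand arcs with load at most $Q-1$.

For unit demands, each walk also serves the marked arc at its end. In general, we serve each marked arc $e$ by a separate
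walk of cost $\rho(e)$. The expected cost is as claimed. The marking changes at only linearly many residues, so we can try
all markings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii--iii)]
The function $g-2-2\ln(g/2)$ increases for $g\ge2$ and exceeds $2$ at $g=7$. Since $g=2\kappa+\eta+2\ge7$, we indeed have
$\gamma>2$. Now (ii) follows from (i) and Lemma~\ref{lem:split}.

For (iii), let $k:=1$ for unit demands and $k:=2$ otherwise. By Remark~\ref{rem:rpp}, we can also compute a giant tour of cost
at most $(\alpha+\eps)\OPT$. The cheaper of this tour and the tour from (i) costs at most
\[
\Bigl(1-\frac k\gamma\Bigr)(\alpha+\eps)\OPT+\frac k\gamma\bigl((\beta+\eps)\OPT-\gamma\,\rad\bigr)
=\Bigl(\alpha+\frac{k(\beta-\alpha)}\gamma+\eps\Bigr)\OPT-k\,\rad .
\]
Splitting it adds at most $k\,\rad$.
\end{proof}

\subsection{Clustering by flows}\label{sec:flow}

Fix a giant tour $T$ with $c(T)\in O(\tau)$, which we obtain from Remark~\ref{rem:rpp}.

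\paragraph{Jobs.}
We group the demand arcs into \emph{jobs}. Each job has an integer \emph{size} and a \emph{segment} of $T$ that contains its arcs.

For Theorem~\ref{thm:add}(i), let $k:=\lceil6/\eps\rceil$, $\mu:=Q/k^3$, and $h:=k^3+6k^2$, so that $h\mu\le(1+\eps)Q$. A demand arc
$e$ is \emph{big} if $d(e)>Q/k^2$. It then forms a job of size $\lceil d(e)/\mu\rceil$, whose segment is $e$. The other demand arcs
are \emph{small}. We collect them along $T$ into \emph{chunks}, closing a chunk as soon as its demand reaches $Q/k$. Only the last
chunk may have less demand. Each chunk is a job of size $k^2+k$, whose segment runs from its first arc to its last arc.

For Theorem~\ref{thm:add}(ii), let $\mu:=1$ and $h:=Q$, and declare all demand arcs big.

In both cases, the demand of a job is at most $\mu$ times its size. The segments of the big jobs do not overlap each other, and neither
do those of the chunks.

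\begin{definition}[Load network]
The \emph{load network} has \emph{layers} $0,\dots,h$. Each layer is a copy of $G$ in which every edge is replaced by two opposite arcs.
For each job $j$ of size $s_j$ and each $0\le i\le h-s_j$, a \emph{job arc} $(j,i)$ leads from the start of the segment of $j$ in layer $i$
to its end in layer $i+s_j$. It costs as much as the segment. \emph{Depot arcs} of cost zero join all copies of $v_0$ in both directions.
A \emph{service flow} is a nonnegative circulation whose values $z_{j,i}$ on the job arcs satisfy $\sum_i z_{j,i}=1$ for every job $j$.
\end{definition}

\begin{lemma}\label{lem:frac}
There is a service flow of cost at most $\OPT+(4h+6)c(T)$.
\end{lemma}

\begin{proof}
For a small arc $e$ in chunk $j$, let $p_e:=d(e)/d(j)$. Each vehicle of an optimal solution \emph{selects} all big arcs that it serves and a
random subset of its small arcs. To this end, it places intervals of the lengths $p_e$ next to each other and selects those that contain a
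point of a randomly shifted copy of $\mathbb Z$. Arc $e$ is selected with probability $p_e$. Hence the expected number of selected arcs in
each job is one.

Consider a vehicle with big load $d_1$ and small load $d_2$, in the setting of Theorem~\ref{thm:add}(i). Its values $p_e$ sum to at most
$kd_2/Q+1$, so it selects at most $kd_2/Q+2$ small arcs. It has fewer than $k^2$ big arcs. The sizes of the jobs of its selected arcs therefore
sum to at most
\[
\frac{d_1}\mu+k^2+\Bigl(\frac{kd_2}Q+2\Bigr)(k^2+k)\le\Bigl(1+\frac1k\Bigr)k^3+3k^2+2k\le h .
\]
In the setting of Theorem~\ref{thm:add}(ii), the sum is at most $Q=h$ as well.

Let the vehicle start in layer $0$, follow its walk, and finally return to layer $0$ by a depot arc. When serving a selected arc of job $j$, it
jumps from some vertex $u$ of its layer $i$ to a vertex $v$ of layer $i+s_j$. For a big arc, the jump replaces the traversal from $u$ to $v$. For a
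small arc, $u=v$ is the vertex where the traversal begins. In both cases, $u$ and $v$ lie on the segment of $j$.

Replace the jump by one unit of flow on the job arc $(j,i)$, by $-1$ unit along the segment from its start to $u$ in layer $i$, and by $-1$ unit along
the segment from $v$ to its end in layer $i+s_j$. This preserves flow conservation. Sum over all vehicles and take expectations. Each step of $T$ lies
in at most two segments and thus gets at least $-4$ units in each layer. Adding four copies of $T$ to every layer gives a service flow. Its job arcs cost
at most $2c(T)$, so its cost is at most $\OPT+2c(T)+4(h+1)c(T)$.
\end{proof}

\begin{lemma}\label{lem:round}
Any service flow can be turned, in polynomial time, into an integral service flow at an additional cost of $O(h^2)c(T)$.
\end{lemma}

\begin{proof}
For a job $j$ and a probability distribution $y$ on its job arcs, let
$\Phi_j(y):=\sum_i y_i(\mathbf e_{i+s_j}-\mathbf e_i)\in[-1,1]^{h+1}$. This is the net flow that $y$ brings into each layer. We first round the given
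distributions $z_j$ to integral ones $z'_j$, separately for the big jobs and for the chunks.

Number the jobs of one kind along $T$ and process them in this order. In step $m$, consider the polytope of all distributions $y_1,\dots,y_m$ that satisfy
$\sum_{j\le m}\Phi_j(y_j)=\sum_{j\le m}\Phi_j(z_j)$ and agree with the distributions that became integral in earlier steps. It is nonempty, since we can
extend the previous choice by $z_m$. Choose one of its vertices. There are only $h+1$ equations besides one per job, so at most $h+1$ of its distributions
are fractional. After the last step, round the fractional ones arbitrarily. At most $h+1$ of the first $m$ jobs change after step $m$, so
\begin{equation}\label{eq:prefix}
\Bigl\|\sum_{j\le m}\bigl(\Phi_j(z'_j)-\Phi_j(z_j)\bigr)\Bigr\|_\infty\le2(h+1)\qquad\text{for all }m.
\end{equation}

Replacing $z$ by $z'$ does not change the cost, but it creates positive and negative excesses at the starts and ends of segments. In each layer, send along
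each step of $T$ the total excess created up to that step. By \eqref{eq:prefix}, this amount has absolute value at most $4h+6$: for each of the two kinds, the
completed jobs contribute at most $2(h+1)$ and a job in progress contributes at most one. All remaining excesses are now at copies of $v_0$. They sum to zero,
so the depot arcs remove them for free. Adding $4h+6$ copies of $T$ to every layer restores nonnegativity. In total, the cost grows by at most
$2(4h+6)(h+1)c(T)$.

With the job arcs fixed to $z'$, the other arcs carry a feasible solution of a minimum-cost flow problem with integral supplies. We replace it by an integral optimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}(i--ii)]
Compute a cheapest service flow by linear programming and round it. By Lemmas~\ref{lem:frac} and~\ref{lem:round}, the result costs at most $\OPT+O(h^2)\tau$.
Decompose it into cycles and discard those without job arcs. Each remaining cycle contains a depot arc, since no other arc leads to a lower layer. Cutting the cycles
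at their depot arcs and replacing job arcs by their segments gives closed walks through $v_0$ in $G$. Every job belongs to exactly one of them. The sizes of the jobs on
one walk sum to at most $h$, so its load is at most $h\mu$. Finally, $h\in O(\eps^{-3})$ in (i) and $h=Q$ in (ii).
\end{proof}

\subsection{Hardness without overloading}\label{sec:hard}

We reduce from bounded 3-Dimensional Matching. An instance consists of disjoint sets $X,Y,Z$ of size $n$ and of $m$ triples from $X\times Y\times Z$, where each element
occurs in one, two, or three triples. Thus $m\le3n$. There is a constant $0<\xi<1$ such that it is NP-hard to distinguish instances with $n$ disjoint triples from instances
with at most $(1-\xi)n$ disjoint triples~\cite{Petrank}.

The reduction takes many copies of a packing instance and links them by one-way streets, which makes the giant tour short. The demands then prevent full vehicles from using
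these streets.

\begin{proof}[Proof of Theorem~\ref{thm:add}(iii)]
Let $\delta:=\xi/(2\cdot10^6)$ and $N:=\lceil(8+4M)/\delta\rceil$.

\emph{Items.} Create one item for each triple. For an element occurring in $r$ triples, create one \emph{actual} item and $r-1$ \emph{dummy} items. The items of $X$, of the
triples, of $Y$, and of $Z$ form the \emph{classes} $1$, $2$, $3$, and $4$, each of size $m$. For each triple $t=(x,y,z)$, add a \emph{link} from each item of $x$ to $t$, from
$t$ to each item of $y$, and from each item of $y$ to each item of $z$.

Greedily choose $\chi\colon Z\to\{1,\dots,7\}$ so that distinct elements that occur in triples with a common $y\in Y$ get distinct values. Give the items of $z\in Z$ the number
$\nu=5\chi(z)$, the triple $(x,y,z)$ the number $\nu=-5\chi(z)$, and all other items $\nu=0$. Then add $2$ to the numbers of the actual items of $X$, and subtract $1$ from those of
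the actual items of $Y\cup Z$. All numbers have absolute value at most $35$, and they sum to zero. On a path of three links, the four numbers sum to zero if and only if the path
consists of a triple and of items of its own three elements, which are all actual or all dummies. We call such a path \emph{exact}.

\emph{The instance.} Besides $v_0$, there is a vertex $(u,p)$ for each item $u$ and each \emph{copy} $p\in\{1,\dots,N\}$. Each such vertex has a loop, an arc from $v_0$, and an arc to
$v_0$. There is an arc from $(u,p)$ to $(u',p)$ for each link $(u,u')$, and an arc from $(u,p)$ to $(u,p+1)$ for $p<N$. The arcs leaving $v_0$ cost one and all others cost zero. Thus
the cost of a solution is its number of \emph{trips} from the depot back to the depot.

Let $\Lambda:=3000N$ and $Q:=485\Lambda$. Let $(b_1,\dots,b_4):=(101,104,116,164)$ and $(a_1,\dots,a_4):=(-1,0,0,1)$. If $u$ is in class $i$, then the loop at $(u,p)$ has demand
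\[
b_i\Lambda+200\,a_i\,p+\nu(u),
\]
which differs from $b_i\Lambda$ by at most $\Lambda/10$. The arcs of the $4m$ paths $v_0,(u,1),\dots,(u,N)$ have demand one. All other demands are zero. Hence $C=1$ and $\tau\le4m$.

\emph{Completeness.} Given $n$ disjoint triples, partition the items into $m$ exact paths, using the actual items for the given triples. In each copy, the loops of an exact path have total
demand $Q$ and are served by one trip. Another $4m$ trips serve the arcs of demand one. So $\OPT\le mN+4m$, and $(1+\delta)\OPT+M\tau\le(1+2\delta)mN$ by the choice of $N$.

\emph{Soundness.} Consider any feasible solution with $K\le(1+2\delta)mN$ trips. Each trip serves at most four loops, and their values $b_i$ sum to at most $485$. The only way of writing $485$
as a sum of values $b_i$ uses each of them once. Call a trip \emph{full} if it serves one loop of each class. The values $b_i$ of all loops sum to $485mN$. So the number $K'$ of trips that are
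not full satisfies $485mN\le485K-K'$, that is, $K'\le970\delta mN$.

A full trip visits its four loops in the order of their classes, in copies $p_1\le p_2\le p_3\le p_4$. Its load is at least $Q+200(p_4-p_1)-140$, which forces $p_1=p_4$. Hence its items form a
path of three links, and their numbers sum to at most zero.

The numbers of all loops sum to zero, and those on trips that are not full sum to at most $140K'$. So at most $140K'$ full trips have a negative sum, and all other full trips serve exact paths.
Consequently, at most $4(K'+140K')=564K'$ loops are not served on exact paths. In some copy, there are at most $564K'/N\le564\cdot970\cdot3\delta n<\xi n$ such loops. In this copy, more than
$(1-\xi)n$ actual items of $X$ lie on exact paths. The triples of these paths are disjoint, since each element has only one actual item.

An algorithm with the stated guarantee would therefore distinguish the two cases.
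\end{proof}

\section{Conclusion}

In the reduction of Traub and Vygen, capacities, undirected edges, and wind can be added to ATSP at an arbitrarily small loss in the approximation factor. The trips to the depot, which tour splitting
treats as a surcharge, pay for themselves as a backbone. Our construction uses the ATSP algorithm only through Lemma~\ref{lem:complete}. Any improvement of $\beta$ in that lemma thus carries over to
MWCARP as long as $\beta-\kappa\ge7$. For heavy demands, the picture is different: one-way streets create an obstacle that persists for $C=1$ and disappears when vehicles may be slightly overloaded.

We leave two questions open. First, does every $\alpha$-approximation for ATSP yield a $(\max\{\alpha,3\}+\eps)$-approximation for MWCARP as a black box? Second, in directed graphs with $C=1$ and the depot
incident to a demand arc, an optimal giant tour is computable in polynomial time, and splitting it gives the factor $2$ for unit demands. Our method gains nothing here. Can this factor be improved?

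\begin{thebibliography}{99}\small
\bibitem{AG} K.~Altinkemer and B.~Gavish. Heuristics for unequal weight delivery problems with a fixed error guarantee. \emph{Operations Research Letters} 6(4):149--158, 1987.
\bibitem{BG} I.~B\'ar\'any and V.~S.~Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra and its Applications} 41:1--9, 1981.
\bibitem{BKS} R.~van Bevern, C.~Komusiewicz, and M.~Sorge. A parameterized approximation algorithm for the mixed and windy Capacitated Arc Routing Problem: theory and experiments. arXiv:1506.05620.
\bibitem{BTV} J.~Blauth, V.~Traub, and J.~Vygen. Improving the approximation ratio for capacitated vehicle routing. \emph{Mathematical Programming} 197:451--497, 2023.
\bibitem{CT} M.~Christalla and V.~Traub. Approximation algorithms for Asymmetric Multi-Path TSP. arXiv:2611.26188, 2026.
\bibitem{CMT} N.~Christofides, A.~Mingozzi, and P.~Toth. Exact algorithms for the vehicle routing problem, based on spanning tree and shortest path relaxations. \emph{Mathematical Programming} 20:255--282, 1981.
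\bibitem{FL} W.~Fernandez de la Vega and G.~S.~Lueker. Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica} 1(4):349--355, 1981.
\bibitem{FMRS} Z.~Friggstad, R.~Mousavi, M.~Rahgoshay, and M.~R.~Salavatipour. Improved approximations for CVRP with unsplittable demands. arXiv:2111.08138, 2021.
\bibitem{Fulkerson} D.~R.~Fulkerson. Packing rooted directed cuts in a weighted directed graph. \emph{Mathematical Programming} 6:1--13, 1974.
\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GW} B.~L.~Golden and R.~T.~Wong. Capacitated arc routing problems. \emph{Networks} 11(3):305--315, 1981.
\bibitem{HR} M.~Haimovich and A.~H.~G.~Rinnooy Kan. Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research} 10(4):527--542, 1985.
\bibitem{HY} M.~Hajiaghayi and C.~Yun. A common improved bound for Asymmetric TSP and Path TSP. arXiv:2611.18498, 2026.
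\bibitem{Jansen} K.~Jansen. Bounds for the general capacitated routing problem. \emph{Networks} 23(3):165--173, 1993.
\bibitem{Li} H.~Li. Reducing Asymmetric Path TSP to Asymmetric TSP. arXiv:2611.21453, 2026.
\bibitem{LLLXY} H.~Li, J.~Li, W.~Li, R.~Xie, and X.~Yang. Approximating the Rural Postman Problem below 3/2. arXiv:2608.27607, 2026.
\bibitem{Petrank} E.~Petrank. The hardness of approximation: gap location. \emph{Computational Complexity} 4(2):133--157, 1994.
\bibitem{STV} O.~Svensson, J.~Tarnawski, and L.~A.~V\'egh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. \emph{Journal of the ACM} 67(6):37, 2020.
\bibitem{TV} V.~Traub and J.~Vygen. An improved approximation algorithm for the asymmetric traveling salesman problem. \emph{SIAM Journal on Computing} 51(1):139--173, 2022.
\bibitem{book} V.~Traub and J.~Vygen. \emph{Approximation Algorithms for Traveling Salesman Problems}. Cambridge University Press, 2025.
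\bibitem{Vygen} J.~Vygen. Better approximation guarantee for Asymmetric TSP. arXiv:2603.14334, 2026.
\bibitem{ZX} J.~Zhao and M.~Xiao. Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802, 2026.
\end{thebibliography}

\end{document}
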